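# The Ising Model on the Ring: A Short Run Time Proof via Magnetization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fischer and Wegener have shown that the (1+1) EA with mutation probability $1/n$ optimizes the Ising model on the ring with $n$ vertices and unit weights in an expected number of at most $0.177n^3+o(n^3)$ steps, where only steps flipping some bit are counted. We give a short, self-contained proof that follows the number of ones instead of the length of a block. It yields the smaller bound $(e-1)n^3/16+O(n^2\log n)\le 0.108n^3+o(n^3)$ for every initial search point. The constant $(e-1)/16$ is exact for the worst initial point. Their upper bounds for randomized local search and for the parallel variants of both algorithms follow from the same estimates.

**Keywords:** Ising model, (1+1) EA, expected optimization time, drift analysis

## 1 Introduction

Evolutionary algorithms (EAs) often have to cross plateaus on which the fitness gives no guidance. The Ising model, proposed as a test problem by Naudts and Naudts [8], is a natural example. We consider the ring with $n\ge3$ vertices and unit weights. A search point $x\in\{0,1\}^n$ colors the vertices, and its fitness $f(x)$ counts the edges whose ends have the same color. The optima are $0^n$ and $1^n$.

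Fischer and Wegener [3] have proved that mutation suffices to solve this problem efficiently. They bound the expected run time of randomized local search (RLS) by
$$T_{\mathrm{RLS}}(n)=0.103n^3+0.375n^2(\ln n+1).$$
Their main result, Theorem 3 of [3], is the bound $(e-1)(1+o(1))T_{\mathrm{RLS}}(n)$ for the (1+1) EA. They follow a shortest monochromatic block and solve a recurrence for its lifetime under RLS. The solution is carried over to the EA by several auxiliary processes, an induction over hybrid algorithms, a restart argument, and a case analysis for short blocks. The cubic bound is surveyed by Sudholt [9] and has recently been quoted by Gasse, Heinen, Higl, and Kötzing [4]. We know of no different proof for the (1+1) EA.

Processes flipping single bits have also been studied elsewhere. Cooper, Dyer, Frieze, and Rivera [2] have analyzed discordant pull voting on the cycle, which is RLS with the rejected steps deleted. They use the sum of the square roots of the block lengths and combine the fitness levels by a linear program. They also note that the number of ones performs a fair random walk under the related oblivious voting rule. Aspnes [1] treats the single-flip process for two-coloring an even cycle, where the term $n^3/16$ arises from the distance between two conflicting edges. Neither analysis deals with simultaneous flips.

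Our starting point is the classical view of voting as a fair game for the number of ones. We measure progress by a square, as usual for fair random walks (see Göbel, Kötzing, and Krejca [5] and Kötzing [7]), and apply the additive drift argument of He and Yao [6]. For the (1+1) EA the game is not fair. The main observation is that, up to a negligible term, *its bias is at most a constant times the probability of improving the fitness*. A run has at most $n/2$ improvements, and this limits the cost of the bias. The observation follows from one reflection and one union bound. The reflection is a global form of the symmetry between lengthening and shortening a block that is used in [3].

Section 2 contains the drift argument and illustrates it on RLS. Section 3 proves the main theorem, using from Section 2 only the notation and Lemma 1. Section 4 derives the bounds for $\lambda$ offspring. The results of [3] on recombination are not considered here.

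## 2 Randomized Local Search

An edge whose ends have different colors is a *border*. Let $b(x)=n-f(x)$ be the number of borders. If $x$ is not optimal, then $b(x)\in I:=\{2,4,\dots,2\lfloor n/2\rfloor\}$, and the borders cut the ring into $b(x)$ *blocks* of alternating color. The *magnetization* of $x$ is
$$m(x):=x_1+\dots+x_n-n/2\in[-n/2,n/2].$$

Consider one iteration of an algorithm, leading from a non-optimal point $x$ to the point $y$ (after selection). We write $b:=b(x)$, let $s$ be the number of blocks of length 1 in $x$, and put
$$p:=\mathrm{Prob}(b(y)<b),\qquad \Delta:=m(y)-m(x),\qquad D:=m(y)^2-m(x)^2 .$$
Since $D=\Delta\cdot(m(x)+m(y))$, we have
$$D=2m(x)\Delta+\Delta^2\qquad\text{and}\qquad |D|\le n|\Delta|. \tag{1}$$
Let $T$ be the number of iterations until an optimum is reached.

**Lemma 1.** *Consider a Markov chain on $\{0,1\}^n$ that never increases the number of borders. Let $g$ be positive and non-decreasing on $I$, and let $\beta\ge0$. If $E(D)\ge g(b)-\beta p$ at every non-optimal point, then, for every initial point,*
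$$E(T)\le \frac{n^2}{4g(2)}+\beta\sum_{i\in I}\frac1{g(i)} .$$
*In particular, if $g(i)=\alpha i$, then $E(T)\le\big(n^2/8+\beta(\ln n+1)/2\big)/\alpha$.*

*Proof.* Put $g(0):=g(2)$ and
$$\Phi(x):=\frac{m(x)^2}{g(b(x))}+\beta\sum_{i\in I,\ i>b(x)}\frac1{g(i)} .$$
In one iteration, the first term changes by at least $D/g(b)$, since its denominator cannot grow. The second term never decreases, and it gains at least $\beta/g(b)$ in an improvement. So $\Phi$ grows in expectation by at least $(E(D)+\beta p)/g(b)\ge1$ in every iteration before time $T$. As $\Phi\ge0$, summing over the first $t$ iterations gives $E(\min\{T,t\})\le\max\Phi$, which is at most the claimed bound. Now let $t\to\infty$. The last statement uses $\sum_{i\in I}1/i\le(\ln n+1)/2$. □

RLS flips one uniformly chosen bit and accepts the result unless it is worse. A flip is accepted iff the vertex is an end of a border. It is an improvement iff the vertex is a block of length 1, so $p=s/n$.

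Each border has one end of each color. Flipping these ends gives $D=2m(x)+1$ and $D=-2m(x)+1$, respectively, and these values add up to 2. Summing over all borders counts each accepted flip once, except that the $s$ improving flips are counted twice. Each of them has $D\le n$. Hence,
$$E(D)\ge(2b-sn)/n=2b/n-np. \tag{2}$$
Lemma 1 with $\alpha=2/n$ and $\beta=n$ proves the following.

**Theorem 1.** *For every initial point, RLS optimizes the Ising model on the ring in an expected number of at most $n^3/16+n^2(\ln n+1)/4$ iterations.*

This is less than $T_{\mathrm{RLS}}(n)$ for all $n\ge3$, even after adding 1 for the initialization.

## 3 The (1+1) EA

The (1+1) EA flips a random set $F$ of positions, containing each position independently with probability $1/n$. It accepts the mutant unless it is worse. Following the convention of [3], we count an iteration as a *step* only if $F\ne\emptyset$. For a random variable $Z$ and an event $A$, we write $E(Z;A)$ for $E(Z\cdot 1_A)$.

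**Theorem 2.** *For every initial point, the (1+1) EA optimizes the Ising model on the ring in an expected number of at most $en^3/16+O(n^2\log n)$ iterations. The expected number of steps is at most*
$$(e-1)\,n^3/16+O(n^2\log n).$$

Since $1/16<0.103$, this implies Theorem 3 of [3].

*Proof.* Let $n$ be large and let $x$ be non-optimal. Number its borders clockwise, with indices modulo $b$. Let $B_j$ be the block from border $j$ to border $j+1$, and let $L_j$ be its length. The set $F$ equals a given set of $L\ge1$ positions with probability $n^{-L}(1-1/n)^{n-L}\ge n^{-L}/e$. Flipping exactly one block is an improvement, so
$$\sum_j n^{-L_j}\le ep,\qquad\text{and in particular}\qquad s/n\le ep. \tag{3}$$

A mutation is a *shift* if it moves each border $j$ clockwise by some $d_j\in\mathbb Z$, flipping exactly the positions passed, where
$$|d_j|+|d_{j+1}|<L_j\qquad\text{for all } j. \tag{4}$$
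A shift flips a prefix and a suffix of each block, both possibly empty, and leaves a position between them unflipped. Hence, it keeps the number of borders and is accepted, and different vectors $d$ give different sets $F$. Let $S$ be the event that the mutation is a shift, and let $R$ be the event that it is accepted but not a shift. Outside $S\cup R$ we have $D=0$.

*Shifts are fair.* Condition (4) is invariant under the reflection $d\mapsto-d$. The reflection preserves $|F|=\sum_j|d_j|$ and therefore the probability of the shift. It changes the sign of $\Delta$, which is the sum of $d_{j+1}-d_j$ over the blocks $B_j$ of ones. Thus $E(\Delta;S)=0$. At least $b-2s$ borders touch no block of length 1. Moving just one of them by one position, in either direction, is a shift with $\Delta^2=1$. By (1) and (3),
$$E(D;S)=E(\Delta^2;S)\ge\frac{2(b-2s)}{en}\ge\frac{2b}{en}-4p. \tag{5}$$

*Other accepted mutations are rare.* Let $W_j$ be the set of the at most $3L_j$ positions at distance at most $L_j$ from $B_j$. We claim that $R$ implies $|F\cap W_j|\ge L_j$ for some $j$.

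This is clear if $F$ contains a whole block. Otherwise, choose an unflipped position in each block. These positions cut the ring into $b$ arcs, each containing one border of $x$. The two ends of an arc still have different colors in the mutant. The mutant is accepted and so has at most $b$ borders. It therefore has exactly one in each arc. Thus the mutation moves each border $j$ by some $d_j$ within its own arc. As it is not a shift, $|d_j|+|d_{j+1}|\ge L_j$ for some $j$. Borders $j$ and $j+1$ start at the ends of $B_j$ and pass disjoint sets of positions. Hence,
$$|F\cap W_j|\ge\min\{|d_j|,L_j\}+\min\{|d_{j+1}|,L_j\}\ge L_j,$$
which proves the claim.

The set $W_j$ has at most $8^{L_j}$ subsets of size $L_j$. Each is contained in $F$ with probability $n^{-L_j}$, and given this event the expectation of $|F|$ is at most $L_j+1\le2^{L_j}$. Therefore,
$$E(|F|;R)\le\sum_j(16/n)^{L_j}\le16^2ep+b\,(16/n)^3, \tag{6}$$
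where we use (3) for the terms with $L_j\le2$ and bound each other term by $(16/n)^3$.

*Conclusion.* By (1), $|D|\le n|F|$. So (5) and (6) give
$$E(D)\ge E(D;S)-nE(|F|;R)\ge\Big(\frac2{en}-\frac{16^3}{n^2}\Big)\,b-700np. \tag{7}$$
Lemma 1 with $1/\alpha=en/2+O(1)$ and $\beta=700n$ yields $E(T)\le en^3/16+O(n^2\log n)$. Each iteration is a step with probability $1-(1-1/n)^n=1-1/e+O(1/n)$, independently of the past. The expected number of steps is $E(T)$ times this probability. □

The same estimates determine the leading term when the algorithm starts with two blocks. This sharpens Theorem 4 of [3]. For $k=\lfloor n/2\rfloor$, it shows that the constant in Theorem 2 cannot be lowered.

**Theorem 3.** *If the initial point consists of two blocks of lengths $k$ and $n-k$, the expected number of steps of the (1+1) EA equals $(e-1)\,nk(n-k)/4\pm O(n^2)$, uniformly in $k$.*

*Proof.* We have $b=2$ until the optimum is found. There are at most $4r$ shifts flipping $r\ge1$ bits, so
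$$E(\Delta^2;S)\le\frac4n\Big(1-\frac1n\Big)^{n-1}+\sum_{r\ge2}4r^3n^{-r}=\frac4{en}+O(n^{-2}).$$
Together with (5) and (6), this gives $E(D)=4/(en)\pm O(n^{-2}+np)$. We sum over the run, whose expected length is finite. The values of $D$ add up to $n^2/4-(k-n/2)^2=k(n-k)$. The values of $p$ add up to 1 in expectation, because there is exactly one improvement. Hence,
$$k(n-k)=\big(4/(en)\pm O(n^{-2})\big)E(T)\pm O(n).$$
It follows that $E(T)=enk(n-k)/4\pm O(n^2)$. We pass from iterations to steps as before. □

## 4 Parallel RLS and the (1+λ) EA

The parallel algorithms of [3] create $\lambda$ independent children per generation, using the mutation operator of RLS or of the (1+1) EA. Children that equal the parent or are worse are discarded. If any child remains, a fittest one, chosen uniformly at random, replaces the parent. The next result contains Theorems 5 and 6 of [3].

**Theorem 4.** *For $1\le\lambda\le n$ and every initial point, $(1+\lambda)$ RLS and the $(1+\lambda)$ EA optimize the Ising model on the ring in an expected number of $O(n^3/\lambda+n^2\log n)$ generations. For $\lambda=\lfloor n/\log n\rfloor$, these are $O(n^2\log n)$ generations and $O(n^3)$ fitness evaluations.*

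*Proof.* Let $n$ be large. We keep the notation $p$ and $D$ for an iteration with a single child. Let $N$ be the event that this child is *neutral*, i.e., different from $x$ but equally fit, and let $q:=\mathrm{Prob}(N)$. For both operators,
$$q\le2b/n\qquad\text{and}\qquad E(D;N)\ge b/(en)-700np. \tag{8}$$
The first bound holds because a neutral child has to flip an end of a border. Otherwise, it keeps all borders and creates new ones. For RLS, the second bound follows from (2), since the improving flips contribute at most $np$ to $E(D)$. For the EA, $N$ consists of the non-zero shifts and a part of $R$, so the lower bound in (7) applies to $E(D;N)$ as well.

A generation is an improvement with probability $P:=1-(1-p)^\lambda$. It selects a neutral child with probability $Q:=(1-p)^\lambda-(1-p-q)^\lambda$. In the latter case, the selected child is distributed like a single child conditioned on $N$, as we see by conditioning on which children are neutral. Put $\rho:=Q/q$. (We have $q=0$ only for RLS and alternating $x$. Then $P=1$, and we put $\rho:=0$.) From
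$$Q\le\lambda q(1-p)^{\lambda-1}\qquad\text{and}\qquad Q\ge(1-P)\big(1-(1-q)^\lambda\big)\ge(1-P)\frac{\lambda q}{1+\lambda q}$$
we obtain $\rho p\le\lambda p(1-p)^{\lambda-1}\le P$ and $\rho\ge(1-P)\lambda/(1+2\lambda b/n)$.

Let $h(i):=\lambda i/(e(n+2\lambda i))$. On $I$, this function is increasing, at most 1, and $\Omega(1/n)$. By (8), the neutral generations contribute
$$\rho\,E(D;N)\ge(1-P)h(b)-700nP\ge h(b)-701nP$$
to the expected change of $m^2$.

The probability that some child flips more than $\log n$ bits is at most $\lambda/\lceil\log n\rceil!=n^{-\omega(1)}$. By (1), the improving generations therefore contribute at least $-Pn\log n-n^{-\omega(1)}$. So Lemma 1 applies to the sequence of generations with $g=h/2$ and $\beta=O(n\log n)$. Since $1/h(i)=e(n/(\lambda i)+2)$, it gives
$$E(T)=O\Big(n^2\Big(\frac n\lambda+1\Big)+n\log n\,\Big(\frac{n\log n}\lambda+n\Big)\Big)=O\Big(\frac{n^3}\lambda+n^2\log n\Big).\qquad\square$$

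## Conclusions

The (1+1) EA on the Ising ring can be analyzed directly, without following a block and without a comparison with RLS. Shifts of the borders leave the magnetization unbiased, however many bits they flip, and the remaining bias is paid for by fitness improvements. This gives the upper bounds of [3] for mutation-based algorithms and, for the (1+1) EA, the exact leading constant from the worst initial point. We have not determined the leading constant for a uniformly random initial point.
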